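\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\def\ex{\mbox{\rm E\,}}
\def\eps{\varepsilon}
\def\cZ{{\cal Z}}
\def\cD{{\cal D}}

\begin{document}

\title{Estimating a Structural Distribution Function\\
under an Arbitrary Partial Order\\ or Similarity of the Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structural distribution function of a large number of rare events can be estimated at an
algebraic rate if the $M$ cells are completely ordered, and only at a logarithmic rate if nothing
is known about them. We determine the minimax rate for every partial order and, more generally,
for every system of known nonnegative bounds on the differences of pairs of cell probabilities.
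Above the parametric range, the upper and lower bounds agree up to a power of the logarithm of the
rate itself. For a partial order the rate is given by an extension of the Greene--Kleitman
numbers. It is algebraic if and only if the largest antichain has at most $M^{1-c}$ cells.
A suitable grouping of the cells is always optimal up to logarithmic factors.
\end{abstract}

\section{Introduction and results}

A text of $n$ words, by an author whose vocabulary has $M$ words, is commonly modelled as $n$
independent draws from a vector of {\it cell probabilities} $p_1,\dots,p_M$. The
{\it cell counts} $\nu_1,\dots,\nu_M$ are then multinomial. If most words are rare, a count says
little about its own probability, and one asks instead how the sizes of the probabilities are
distributed. Write $z_j=Mp_j$.

\begin{defn}
The structural distribution function $F_M$, and the error of a distribution function $\hat F$
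used to estimate it, are
\begin{equation}
F_M(x)=\frac1M\sum_{j=1}^M I_{[z_j\le x]},\qquad
W(\hat F,F_M)=\int|\hat F(x)-F_M(x)|\,dx .
\end{equation}
\end{defn}

Equivalently, $W$ is the supremum of $\int f\,d(\hat F-F_M)$ over the 1-Lipschitz functions $f$.
Our main interest is in a {\em large number of rare events},
\begin{equation}\label{cond}
M\to\infty,\qquad n/M\to\lambda\in(0,\infty).
\end{equation}

Two extreme situations have been studied. In the first nothing is known about the cells. Klaassen
and Mnatsakanov (2000) gave a consistent estimator for this case. If the $z_j$ are bounded, the
optimal rate in the corresponding Poisson mixture problem is $\log\log M/\log M$, see Klaassen and
Mnatsakanov (2020) and Miao et al.\ (2024). For unbounded $z_j$ see Valiant and Valiant (2011) and
Han, Jiao and Weissman (2018). In the second situation the cells come in a known sequence along
which the probabilities are monotone or smooth. Van Es and Kolios (2002) showed that grouping
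consecutive cells can then give an algebraic rate. They also observed that such a sequence is not
available for a real vocabulary. Consistent estimators based on kernel smoothing and on auxiliary
information were given by van Es, Klaassen and Mnatsakanov (2003) and Radavi\v cius (2020).

What is actually known about a vocabulary lies in between. Some words are known to be rarer than
certain others, and some words are known to be about as frequent as certain others. We determine
what any given knowledge of this kind is worth.

\begin{defn}
Side information is a matrix of numbers $d(i,j)\in[0,\infty]$ with $d(j,j)=0$ and
$d(i,k)\le d(i,j)+d(j,k)$. It need not be symmetric. For $B\in[2,\infty]$ let $\cZ$ be the set of
vectors $z$ with $0\le z_j\le B$, $\sum_jz_j=M$ and
\begin{equation}\label{side}
z_i\le z_j+d(i,j)\quad\mbox{for all } i,j .
\end{equation}
The minimax risk is $R=\inf_{\hat F}\sup_{z\in\cZ}\ex W(\hat F,F_M)$. Estimators may be randomized.
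\end{defn}

The triangle inequality is no restriction, because (\ref{side}) does not change if $d$ is replaced
by the length of a shortest path. A partial order $\preceq$ corresponds to $d(i,j)=0$ for
$i\preceq j$ and $d(i,j)=\infty$ otherwise. A metric $d$ says that similar words have similar
probabilities. Combinations of the two, and orders that are trusted only up to a tolerance, are
also covered.

The rate depends on how many cells can be pooled with a given cell. For $z\in\cZ$ and $\delta>0$ put
\begin{align*}
N_j^+(\delta)&=\{i:\ d(j,i)\le\delta,\ |z_i-z_j|\le\delta\},\\
N_j^-(\delta)&=\{i:\ d(i,j)\le\delta,\ |z_i-z_j|\le\delta\}.
\end{align*}

\begin{defn}
For $t>0$ let $\delta_j(z,t)$ be the minimum of $1+z_j$ and the smallest $\delta>0$ with
$\delta^2\min(|N_j^+(\delta)|,|N_j^-(\delta)|)\ge t(1+z_j)$. The resolution of the side
information is
\begin{equation}
\eps(t)=\sup_{z\in\cZ}\ \frac1M\sum_{j=1}^M\delta_j(z,t).
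\end{equation}
\end{defn}

Theorem \ref{thm:3} and Remark \ref{metric} below make this quantity explicit for partial orders
and for metrics. The following theorem is our main result.

\begin{thm}\label{thm:1}
Let (\ref{cond}) hold and let $B<\infty$ be fixed. Put $\rho=\eps(\log M)/\log M$. For all large
$M$ and for all side information $d$,
\begin{equation}\label{main}
\frac{c\,\rho}{\log^2(1/\rho)}-C\Big(\frac{\log M}{M}\Big)^{1/2}\ \le\ R\ \le\ C\rho\log(1/\rho).
\end{equation}
The positive constants $c$ and $C$ depend only on $\lambda$ and $B$.
\end{thm}

We always have $(M\log M)^{-1/2}\le\rho\le2/\log M$. Hence, uniformly in $d$,
\begin{equation}
\max(R,M^{-1/2})=\rho^{1+o(1)}.
\end{equation}
The gap in (\ref{main}) is a power of $\log(1/\rho)$ rather than of $\log M$. So the theorem
identifies the exponent $\alpha$ both when $R=M^{-\alpha+o(1)}$ with $\alpha\le 1/2$ and when
$R=(\log M)^{-\alpha+o(1)}$. Some subtracted term is needed, since $R=0$ for $d\equiv0$.

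\bigskip

Next we show that on the algebraic scale nothing beyond grouping is ever needed. Given a partition
of the cells into groups $G$, define
\begin{equation}\label{groupest}
\hat p_j=\frac1{n|G|}\sum_{i\in G}\nu_i\quad(j\in G),\qquad
\hat F^{\rm gr}(x)=\frac1M\sum_{j=1}^MI_{[M\hat p_j\le x]} .
\end{equation}
For consecutive groups of equal size this is the estimator studied by van Es and Kolios. The next
theorem needs neither (\ref{cond}) nor a finite $B$, so it includes heavy tailed vocabularies.

\begin{thm}\label{thm:2}
For all $n$, $M$, $B$ and $d$ there is a random partition, independent of the data and of $z$,
such that
\begin{equation}\label{grup}
R\ \le\ \sup_{z\in\cZ}\ex W(\hat F^{\rm gr},F_M)\ \le\
\sup_{z\in\cZ}\ex\sum_{j=1}^M|\hat p_j-p_j|\ \le\ C\eps(M/n).
\end{equation}
Moreover
\begin{equation}\label{grlow}
R\ \ge\ \frac{c\,\eps(M/n)}{\log^4(2Mn)}-\frac{C}{\sqrt n}.
\end{equation}
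Here $c$ and $C$ are absolute constants.
\end{thm}

So, apart from a parametric term, estimating $F_M$ instead of the whole vector $p$ never gains more
than logarithmic factors. The theorem also gives, up to such factors, the minimax total variation
risk for a monotone distribution on an arbitrary finite partially ordered set. The classical cases
are those of Birg\'e (1987) for a total order and Biau and Devroye (2003) for a product order.

\bigskip

For a partial order the rate can be expressed in purely combinatorial terms.

\begin{defn}
An $(L,b)$-grouping is a family of disjoint groups $G$ of at most $b$ cells each, with levels
$\ell(G)\in\{1,\dots,L\}$, such that $\ell(G)<\ell(G')$ whenever a cell of $G$ precedes a cell of a
different group $G'$. Let $a(L,b)$ be the largest number of cells covered by an $(L,b)$-grouping.
\end{defn}

Thus $a(L,1)$ is the size of the largest union of $L$ antichains, studied by Greene and Kleitman
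(1976). In particular $\omega=a(1,1)$ is the {\em width}, the size of the largest antichain.

\begin{thm}\label{thm:3}
Under the conditions of Theorem \ref{thm:1}, let the side information be a partial order and put
\begin{equation}
\rho_*=\max_{L\ge1}\ \frac{a(L,L^2\log M)}{L\,M\log M}.
\end{equation}
Then $c\rho_*\le R\le C\rho_*\log^3(1/\rho_*)$.
\end{thm}

This tells us exactly how much order is needed for an algebraic rate.

\begin{cor}\label{cor}
Let (\ref{cond}) hold and fix $B\in[2,\infty]$. For a sequence of partial orders we have
$R=O(M^{-\alpha})$ for some $\alpha>0$ if and only if $\omega=O(M^{1-\beta})$ for some $\beta>0$.
\end{cor}

We now outline the proofs. One would like to pool cell $j$ with $N_j^\pm(\delta_j)$, but these sets
depend on the unknown $z$. However, a one sided comparison of two cells has a bias of known sign,
so that its size is an affine function of $z$. The minimax theorem then provides one random choice
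of groups that is good for all $z$ at once. For a single linear functional, reasoning of this type
is found in Donoho (1994). In this way we obtain (\ref{grup}), and also confidence intervals for all
the $z_j$ with mean length of order $\eps(\log M)$. Inside these intervals we apply the local moment
matching of Han, Jiao and Weissman (2018). Eden et al.\ (2021) used side information to localize a
polynomial approximation in a related way.

The lower bounds use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and
Cai and Low (2011). That method needs many disjoint groups of cells whose probabilities can be moved
independently. The cells must also move in phase, or else their effects on $F_M$ may cancel. The
main step, Lemma \ref{exist}, shows that such groups exist for every $d$ wherever the resolution is
poor. It uses the exponential shifts that Miller, Peng and Xu (2013) applied to graph decomposition.

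\begin{rem}\label{examples}
{\rm
Here are some partial orders, under the conditions of Theorem \ref{thm:1}. The calculations are in
Section \ref{techproofs}.
\begin{enumerate}
\item[(a)] If no two cells are comparable, then $R\asymp\log\log M/\log M$.
\item[(b)] If the words fall into classes of size $k$ and are ranked within each class only, then
$\rho_*\asymp\min\{1/\log M,\ (k\log^2M)^{-1/3}\}$. Such rankings start to change $\rho_*$ when $k$
exceeds $\log M$.
\item[(c)] If the words fall into $k$ frequency bands of equal size, and only the bands are ranked,
then $\rho_*\asymp(k\log M)^{-1}+(M\log^2M)^{-1/3}$. The width is $M/k$, as in (b). So the width
alone does not determine the rate.
\item[(d)] For the product order on $\{1,\dots,q\}^k$, with $k$ fixed, $R=M^{-1/(k+2)+o(1)}$.
\item[(e)] For the product order on $\{0,1\}^k$, $R\asymp\log\log M/(\log M)^{3/2}$.
\end{enumerate}
In (a) and (e) the upper bound of Theorem \ref{thm:1} has the exact order.
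}
\end{rem}

\begin{rem}\label{metric}
{\rm
If $d$ is symmetric, then both sets $N_j^\pm(\delta)$ equal the ball of radius $\delta$ around $j$.
Let $r_j$ be the minimum of 1 and the smallest $r$ with $r^2\,|\{i:d(i,j)\le r\}|\ge t$. Then
$r_j\le\delta_j(z,t)\le(1+B)r_j$, so for fixed finite $B$ we have $\eps(t)\asymp M^{-1}\sum_jr_j$.
Radii of this kind are familiar from Lipschitz regression, see Schmidt-Hieber and Zamolodtchikov
(2024). The H\"older condition $d(i,j)=|(i-j)/M|^\beta$, $0<\beta\le1$, gives
$R=M^{-\beta/(2\beta+1)+o(1)}$ under (\ref{cond}).
}
\end{rem}

\begin{rem}
{\rm
General partial orders have been considered for isotonic regression by Deng and Zhang (2020) and for
testing by Aliakbarpour et al.\ (2019). Neykov (2023) characterized the squared error risk for a
Gaussian mean in a convex set by local entropy. We know of no earlier characterization of the risk
for $F_M$ under a general order or metric. We do not determine the exact power of $\log(1/\rho)$.
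For related functionals of smooth functions on an interval the logarithms are known more precisely,
see Han, Jiao and Mukherjee (2020). Note also that our loss is integrated over $x$, whereas van Es
and Kolios consider a fixed $x$.
}
\end{rem}

\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Replacing $d$
by $\min(d,M+2)$ changes neither $\cZ$ nor the $\delta_j$, so we assume that $d$ is finite. We write
$h_j=1+z_j$ and $\delta_j=\delta_j(z,t)$. From the definition,
\begin{align}
|N_j^+(\delta)|,\ |N_j^-(\delta)|&\ge th_j/\delta^2
 &&\mbox{if }\delta\ge\delta_j\mbox{ and }\delta_j<h_j,\label{large}\\
\min(|N_j^+(\delta)|,|N_j^-(\delta)|)&<th_j/\delta^2
 &&\mbox{if }\delta<\delta_j,\label{small}
\end{align}
and $\min(1,\sqrt{t/M})\le\eps(t)\le2$.

Let $\cD$ be the set of all $z\in\mathbb R^M$ that satisfy (\ref{side}). It is convex and invariant
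under adding a constant. It is closed under applying a nondecreasing 1-Lipschitz function to all
coordinates. It is also closed under taking the coordinatewise largest, or second largest, of
finitely many vectors, since these operations are monotone and commute with adding a constant.

We use the minimax theorem, cf.\ Sion (1958), in the following form. Let $\Gamma(\pi,z)$ be
continuous and concave in $z\in\cZ$, for each $\pi$ in a finite set. Then there is a random $\pi$
such that
\begin{equation}\label{mm}
\max_{z\in\cZ}\ex\Gamma(\pi,z)=\max_{z\in\cZ}\min_\pi\Gamma(\pi,z).
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}

We start with the upper bound. Draw two independent Poisson$(n/4)$ sample sizes. Their sum exceeds
$n$ with probability at most $2/n$, and the loss of our estimator will be bounded. So, at a cost of
$C/M$ in risk, we may assume that we have two independent samples, each consisting of independent
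Poisson$(\lambda'z_j)$ counts, where $\lambda'=n/(4M)$. The proofs of all lemmas are in Section
\ref{techproofs}.

\begin{lem}\label{bands}
Intervals $J_1,\dots,J_M\subset[0,B]$ can be constructed from the first sample with the following
property. For every $z\in\cZ$ there is an event $A$ with $P(A)\ge1-1/M$ on which $z_j\in J_j$ for
all $j$, and
\[
\ex\Big(I_A\sum_j|J_j|\Big)\le CM\eps(\log M).
\]
\end{lem}

\begin{lem}\label{moments}
Let $0<\rho\le2/\log M$ and let intervals $J_j\subset[0,B]$ be given. The second sample yields an
estimator $\hat F$, concentrated on $[0,B+1]$, such that if $z_j\in J_j$ for all $j$ then
\[
\ex W(\hat F,F_M)\le C\,\frac{\log(1/\rho)}{\log M}\cdot\frac1M\sum_j|J_j|+C\rho .
\]
\end{lem}

Conditioning on the first sample we get $R\le C\rho\log(1/\rho)+C\rho+C/M$. This is the upper bound,
since $\rho\ge(M\log M)^{-1/2}$.

\bigskip

For the lower bound we allow arbitrary $n$, $M$ and $B\ge2$, so that the argument also serves
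Theorem \ref{thm:2}. Let $G_i$, $i\in I$, be disjoint groups of cells, let $\gamma>0$ and let
$0\le\varphi_j\le\gamma$. For $u\in[0,1]^I$ put
\[
w_j(u)=w_j(0)+u_i\varphi_j\quad\mbox{if }j\in G_i,\qquad
w_j(u)=w_j(0)\quad\mbox{if $j$ is in no group.}
\]
We call this family a {\em cube} of step $\gamma$ and size $m=\sum_i|G_i|$ if two conditions hold.
\begin{enumerate}
\item[(i)] Every $w(u)$ lies in $\cD\cap[1,B]^M$, and its mean $\bar w(u)$ is at most 2.
\item[(ii)] For some real $x_0$, all but at most $\eta_0m$ cells of the groups are {\em aligned},
which means that $\varphi_j=\gamma$ and $w_j(0)\in x_0+\gamma\mathbb Z$.
\end{enumerate}
Here $\eta_0\in(0,1)$ is an absolute constant, fixed in the proof of the next lemma.

\begin{lem}\label{cube}
Suppose that there is a cube of step $\gamma$ and size $m$ whose groups have at most $b$ cells. Let
$\sigma=(10n/M)\max_i\sum_{j\in G_i}\varphi_j^2/w_j(0)$, and let the integer $K\ge1$ satisfy
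$\sum_{k>K}\sigma^k/k!\le1/(4M^2)$. Then, with absolute constants,
\[
R\ge c\,\frac{m\gamma}{MK}-C\,\frac{\gamma\sqrt{bm}}{M}.
\]
\end{lem}

\begin{lem}\label{exist}
Let $z\in\cZ$, $h\ge1$, $0<\delta\le h/4$ and $b\ge1$. Let $X$ be a nonempty set of cells $i$ with
$h_i\ge h$. Assume that $|N_i^+(\delta)|\le b$ for all $i\in X$, or that $|N_i^-(\delta)|\le b$ for
all $i\in X$. Then there is a cube of step $c\delta/\log(2b)$ and size $m$, with
$|X|/4\le m\le3M/h$. Its groups have at most $b$ cells, and $w_j(0)\ge ch$ on them. The constants
are absolute.
\end{lem}

Fix $t>0$ with $tn/M\le C\log(2M)$, and choose $z\in\cZ$ with $\sum_j\delta_j\ge M\eps(t)/2$.
Discard the cells with $\delta_j<\eps(t)/4$. Classify the other cells by the powers of two $h$ and
$\delta$ for which
\[
h\le h_j<2h,\qquad 8\delta\le\delta_j<16\delta ,
\]
and by which of the two sets $N_j^\pm(\delta)$ is smaller. If there are $Q$ classes, then some class
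$X$ has $\delta|X|\ge M\eps(t)/(64Q)$. Since $\delta_j\le h_j$, we have $\delta\le h/4$. By
(\ref{small}), Lemma \ref{exist} applies with $b=\min(M,2th/\delta^2)$. The resulting cube satisfies
\[
\sigma\le C\,\frac nM\,\frac{b\delta^2}{h}\le C\log(2M),\qquad
\frac{\gamma\sqrt{bm}}M\le C\sqrt{t/M}.
\]
We can therefore take $K\le C\log(2M)$ in Lemma \ref{cube}, which gives
\begin{equation}\label{lower}
R\ge\frac{c\,\eps(t)}{Q\log(2b)\log(2M)}-C\sqrt{t/M}.
\end{equation}

Under the conditions of Theorem \ref{thm:1} take $t=\log M$. Then $h\le1+B$ and
$\eps(t)/64\le\delta\le1+B$. Hence $Q\le C\log(1/\rho)$ and $b\le C\rho^{-2}$, and (\ref{lower}) is
the lower bound in (\ref{main}).

\subsection{Proof of Theorem \ref{thm:2}}

Let $t=M/n$, so that $\eps(t)\ge n^{-1/2}$. In (\ref{lower}) we now have $Q\le C\log^2(2Mn)$ and
$b\le M$. This proves (\ref{grlow}).

Only the last inequality in (\ref{grup}) needs a proof. A {\em plan} $\pi$ is a partition of the
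cells in which every group is given an {\em anchor} cell, except for at most one {\em residual}
group. The anchor need not belong to its group. Put $e_j=z_a-z_j+2d(j,a)$ if the group of $j$ has
anchor $a$, and $e_j=z_j$ in the residual group. Define
\[
\Gamma(\pi,z)=2\sum_je_j+\sum_G\Big(t\sum_{j\in G}z_j\Big)^{1/2}.
\]
This is continuous and concave in $z$. By (\ref{side}) we have $e_j\ge|z_j-z_a|$. So in every group,
including the residual one, the absolute deviations of the $z_j$ from their mean add up to at most
$2\sum_{j\in G}e_j$. The variance of $t\sum_{j\in G}\nu_j$ is at most $t\sum_{j\in G}z_j$. Hence
\[
M\,\ex\sum_j|\hat p_j-p_j|\le\Gamma(\pi,z).
\]
By (\ref{mm}), the following lemma completes the proof.

\begin{lem}\label{greedy}
For every $z\in\cZ$ there is a plan $\pi$ with $\Gamma(\pi,z)\le CM\eps(t)$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:3}}

The upper bound follows from Theorem \ref{thm:1} and the next lemma, because $x\log(1/x)$ is
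increasing for small $x$ and $\rho_*\le1/\log M$.

\begin{lem}\label{poset}
Under the conditions of Theorem \ref{thm:3} we have $\rho\le C\rho_*\log^2(1/\rho_*)$.
\end{lem}

For the lower bound take an $(L,b)$-grouping that covers $a(L,b)$ cells. We may assume that its
groups are convex, in the sense that a cell lying between two cells of a group belongs to that
group. To see this, replace each group by the set of all cells lying weakly between two of its
cells. If $i\preceq j$, with $i$ in the enlargement of $G$ and $j$ in that of $G'\ne G$, then a cell
of $G$ precedes a cell of $G'$, so that $\ell(G)<\ell(G')$. In particular the enlargements are
disjoint. They are convex, and they stay convex when we remove maximal elements one at a time until
the original sizes are restored.

For $j\in G$ put $w_j(u)=1+(\ell(G)-1+u_G)/L$. For a cell $j$ in no group put $w_j(u)=1+\ell/L$,
where $\ell$ is the largest level of a group having a cell below $j$, and $\ell=0$ if there is no
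such group. Then $w(u)$ is monotone. The only case that is not immediate is that of a cell $j$ in no
group which precedes a cell of a group $G$. By convexity no cell of $G$ is then below $j$. So every
group with a cell below $j$ has level at most $\ell(G)-1$, as required.

We have obtained a cube of step $1/L$ and size $a(L,b)$ with all cells aligned and
$\sigma\le Cb/L^2$. For $b=L^2\log M$ and the best $L$, Lemma \ref{cube} gives
$R\ge c\rho_*-C(\log M/M)^{1/2}$. The last term is negligible. Indeed, cutting a linear extension of
the order into $L=\lceil(2M/\log M)^{1/3}\rceil$ consecutive groups shows that
\begin{equation}\label{chain}
\rho_*\ge c\,(M\log^2M)^{-1/3}.
\end{equation}
This proves the theorem. For $L=b=1$ the number $\sigma$ is bounded, and we can take
$K\le C\log M/\log\log M$. So we also have
\begin{equation}\label{anti}
R\ge c\,\frac{\omega}{M}\,\frac{\log\log M}{\log M}-\frac C{\sqrt M}.
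\end{equation}

\subsection{Proof of Corollary \ref{cor}}

Necessity follows from (\ref{anti}), applied with $B=2$. For sufficiency let $t=M/n$, let
$0<\delta\le1$ and put $H=\delta^{-2}$. Always $\delta_j\le\sqrt{th_j}$. So the cells with $h_j>H$
contribute at most $2M\delta\sqrt t$ to $\sum_j\delta_j$.

Now consider the cells with $h_j\le H$ and $\delta_j>\delta$. By Dilworth (1950), the order is a
union of $\omega$ chains. By (\ref{small}), one chain contains at most $2tH/\delta^2$ of these cells
with $z_j$ in a given interval of length $\delta$. At most $H/\delta$ intervals are needed, and each
cell contributes at most $H$. Hence
\[
\eps(t)\le\delta+2\delta\sqrt t+2t\delta^{-9}\omega/M .
\]
Take $\delta=(\omega/M)^{1/10}$ and apply Theorem \ref{thm:2}.

\section{Technical proofs}\label{techproofs}

We use three classical facts, for which see DeVore and Lorentz (1993). Let $K\ge1$ and let $J$ be an
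interval. A 1-Lipschitz function on $J$ is uniformly within $C|J|/K$ of a polynomial of degree $K$
(Jackson). The uniform distance on $[0,1]$ from $|u-1/2|$ to these polynomials is at least $c/K$
(Bernstein). A polynomial of degree $K$ that is bounded by one on $J$ has a $k$-th derivative that
is bounded by $(2K^2/|J|)^k$ on $J$ (Markov).

\subsection{Proof of Lemma \ref{bands}}

Let $t=\log M$. For each cell $j$ we choose two sets of cells $A_j^+$ and $A_j^-$. Each of them is
empty or has at least $t/(1+B)$ elements. For nonempty sets define
\begin{align*}
e_j^+&=\frac1{|A_j^+|}\sum_{i\in A_j^+}\big(z_i+d(j,i)-z_j\big)+\big(t/|A_j^+|\big)^{1/2},\\
e_j^-&=\frac1{|A_j^-|}\sum_{i\in A_j^-}\big(z_j+d(i,j)-z_i\big)+\big(t/|A_j^-|\big)^{1/2}.
\end{align*}
For an empty set put $e_j^\pm=B$. All summands are nonnegative by (\ref{side}), and
$\Gamma=\sum_j(e_j^++e_j^-)$ is affine in $z$.

Fix $z$. If $\delta_j<h_j$, then by (\ref{large}) the choice $A_j^\pm=N_j^\pm(\delta_j)$ is allowed
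and gives $e_j^\pm\le3\delta_j$. Otherwise $\delta_j\ge1$, and the empty set gives
$e_j^\pm\le B\delta_j$. By (\ref{mm}) there is a random choice of all the sets, not depending on
$z$, with $\ex\Gamma\le CM\eps(t)$ for every $z\in\cZ$. We make this choice independently of the
data.

Let $\xi_i$ be the counts of the first sample. Let $A$ be the event that, for every nonempty chosen
set $S$,
\[
\Big|\frac1{|S|}\sum_{i\in S}\big(\xi_i/\lambda'-z_i\big)\Big|\le C_0\,(t/|S|)^{1/2}.
\]
There are at most $2M$ such sets, and $|S|\ge t/(1+B)$. So Bernstein's inequality for Poisson
variables gives $P(A)\ge1-1/M$ if $C_0$ is large enough. As end points of $J_j$ take
\begin{align*}
&\frac1{|A_j^-|}\sum_{i\in A_j^-}\big(\xi_i/\lambda'-d(i,j)\big)-C_0\big(t/|A_j^-|\big)^{1/2},\\
&\frac1{|A_j^+|}\sum_{i\in A_j^+}\big(\xi_i/\lambda'+d(j,i)\big)+C_0\big(t/|A_j^+|\big)^{1/2},
\end{align*}
or 0 and $B$ respectively if the set is empty. Intersect the interval with $[0,B]$, and use $[0,B]$
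if the result is empty. On $A$ we have $z_j\in J_j$ and $|J_j|\le C(e_j^++e_j^-)$, which proves the
lemma.

\subsection{Proof of Lemma \ref{moments}}

Let $K=\lfloor\log M/(32\log(1/\rho))\rfloor$. If $K=0$, the empirical distribution function of the
midpoints of the $J_j$ satisfies the bound. So let $K\ge1$, which implies $\rho\ge M^{-1/32}$.

Enlarge every $J_j$ to a nondegenerate interval with end points in $\{0,\rho,2\rho,\dots\}$, adding
at most $2\rho$ to its length. At most $C\rho^{-2}$ different intervals $J$ now occur. Let $T_{J,k}$
be the Chebyshev polynomial of degree $k$, transferred to $J$, and put
\[
S_{J,k}(z)=\sum_{j:\,J_j=J}T_{J,k}(z_j),\qquad k=1,\dots,K.
\]

If $\xi$ is Poisson$(\lambda'x)$ and $g$ is a polynomial, then replacing $x^k$ by
$\xi(\xi-1)\cdots(\xi-k+1)/\lambda'^k$ gives an unbiased estimator of $g(x)$. By the expansion in
Charlier polynomials, its second moment is $\sum_k(x/\lambda')^kg^{(k)}(x)^2/k!$. For $g=T_{J,k}$
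and $x\in J$ this is at most $C(2K^2/\rho)^{2K}$, by Markov's inequality. Summing over the cells we
obtain unbiased estimators $\hat S_{J,k}$. Put $\Delta(z)=\sum_{J,k}|\hat S_{J,k}-S_{J,k}(z)|$.
Since $K\le\log M\le2/\rho$, we have for large $M$
\[
\frac1M\,\ex\Delta(z)\le C\rho^{-2}KM^{-1/2}(2K^2/\rho)^K\le M^{-1/2}\rho^{-8K}\le M^{-1/4}\le\rho .
\]

Let $\hat z$ minimize $\Delta$ over $J_1\times\dots\times J_M$, and let $\hat F$ be the empirical
distribution function of its coordinates. Then
$\sum_{J,k}|S_{J,k}(\hat z)-S_{J,k}(z)|\le2\Delta(z)$. Approximate a 1-Lipschitz function $f$ on
each $J$ by Jackson's theorem. The approximating polynomial has oscillation at most $C$ on $J$, so
its nonconstant Chebyshev coefficients are bounded by $C$. Therefore
\[
\Big|\sum_j\big(f(\hat z_j)-f(z_j)\big)\Big|\le\frac CK\sum_j|J_j|+C\Delta(z).
\]
Take the supremum over $f$, divide by $M$ and take expectations.

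\subsection{Proof of Lemma \ref{cube}}

By Bernstein's bound and duality, there are probability measures $\mu_0$ and $\mu_1$ on $[0,1]$ with
the same first $K$ moments and
\[
\int|u-1/2|\,d(\mu_1-\mu_0)(u)\ge c_1/K ,
\]
cf.\ Cai and Low (2011). By Jackson's theorem, $|\int g\,d(\mu_1-\mu_0)|\le C_1/K$ for every
1-Lipschitz $g$. Fix $\eta_0$ such that $(1-\eta_0)c_1-\eta_0C_1\ge c_1/2$.

Under prior $k\in\{0,1\}$ let the $u_i$ be independent with law $\mu_k$, and let
$z=w(u)/\bar w(u)$. Since $\bar w(u)\ge1$, we have $z\in\cZ$.

First we show that the two priors are hard to distinguish. Suppose that independent Poisson counts
with means $(10n/M)w_j(u)$ are observed. Let $\Lambda_x$ be the likelihood ratio of $u_i=x$ to
$u_i=0$ for the counts in $G_i$. Under $u_i=0$ we have $\ex\Lambda_x\Lambda_y=\exp(\sigma_ixy)$,
with $\sigma_i\le\sigma$. Hence
\[
\ex\Big(\int\Lambda_x\,d(\mu_1-\mu_0)(x)\Big)^2
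=\sum_{k>K}\frac{\sigma_i^k}{k!}\Big(\int x^k\,d(\mu_1-\mu_0)(x)\Big)^2\le\frac1{4M^2}.
\]
So the two mixtures for $G_i$ are at total variation distance at most $1/(4M)$. The groups are
independent, and the distance for all counts together is at most $1/4$. By Chebyshev's inequality
the Poisson sample has fewer than $n$ observations with probability at most $1/8$. Otherwise a
random subsample of size $n$ is multinomial with probabilities $z_j/M$. Thus the two mixtures of
multinomial laws are at distance at most $1/2$.

Next we show that the priors give different structural distributions. Let
\[
f(x)=\gamma/2-{\rm dist}(x,x_0+\gamma\mathbb Z),\qquad T=\frac1M\sum_jf(w_j(u)).
\]
For an aligned cell of $G_i$ we have $f(w_j(u))=\gamma|u_i-1/2|$. For any other cell of $G_i$ it is
a $\gamma$-Lipschitz function of $u_i$. By the choice of $\eta_0$, the prior means $\tau_0$ and
$\tau_1$ of $T$ satisfy
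\[
\tau_1-\tau_0\ge c_1m\gamma/(2MK).
\]
The prior mean $w_*\le2$ of $\bar w(u)$ is the same under both priors. Both $T$ and $\bar w(u)$ have
variance at most $\sum_i(|G_i|\gamma/M)^2\le\gamma^2bm/M^2$.

Given an estimator $\hat F$, put $\hat T=\int f(w_*x)\,d\hat F(x)$. Since
$T=\int f(\bar wx)\,dF_M(x)$ and $F_M$ has mean one,
\[
|\hat T-T|\le2W(\hat F,F_M)+|w_*-\bar w| .
\]
On the other hand, the bound on the total variation distance gives
$\ex_0|\hat T-\tau_0|+\ex_1|\hat T-\tau_1|\ge(\tau_1-\tau_0)/2$. Combining these inequalities we get
$4R+4\gamma\sqrt{bm}/M\ge(\tau_1-\tau_0)/2$.

\subsection{Proof of Lemma \ref{exist}}

Assume first that the condition holds for the sets $N_i^+$. Put $y=z/2\in\cD$ and
$s(i,j)=y_j+d(i,j)-y_i$. Then $2s(i,j)$ is the sum of the nonnegative numbers $z_j+d(i,j)-z_i$ and
$d(i,j)$. Hence $s(i,j)\ge0$, and
\begin{equation}\label{slack}
s(i,j)\le\delta/2\quad\mbox{implies}\quad j\in N_i^+(\delta).
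\end{equation}
Let $\eta=\eta_0/6$, $\kappa=2\log(2b)/\delta$ and $g=\eta/\kappa$. Note that $g\le\delta/2$.

\medskip\noindent{\it The groups.}
Let $r_i$, $i\in X$, be independent exponential variables with rate $\kappa$. Let
$I=\{i\in X:r_i\le\delta/2\}$, so that $P(i\notin I)=1/(2b)$. The {\em score} of $i\in I$ at an
arbitrary cell $j$ is $S_i(j)=r_i-s(i,j)$. Let $m_j\ge m_j'$ be the two largest entries in the list
consisting of these scores and two zeros. Almost surely no two positive scores at a cell are equal.
Define
\[
G_i=\{j:\ S_i(j)=m_j>0\},\qquad i\in I,
\]
and let $G_i$ be empty for $i\in X\setminus I$. The groups are disjoint, and
$G_i\subset N_i^+(\delta)$ by (\ref{slack}). Every $i\in I$ has $S_i(i)>0$ and hence lies in some
group. So $m=\sum_i|G_i|$ satisfies $\ex m\ge|X|/2$.

Call a cell $j$ of a group {\em narrow} if $m_j-m_j'<g$. Fix $i\in X$ and $j\in N_i^+(\delta)$, and
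condition on the $r_k$ with $k\ne i$. There is then a number $x\ge0$ such that $j\in G_i$ if and
only if $x<r_i\le\delta/2$, and in that case $m_j-m_j'=r_i-x$. So, conditionally,
\[
P(j\in G_i,\ j\mbox{ is narrow})\le\kappa g\,e^{-\kappa x}\le\eta\Big(P(j\in G_i)+\frac1{2b}\Big).
\]
There are at most $b|X|$ such pairs $(i,j)$. Thus the expected number of narrow cells is at most
$\eta(\ex m+|X|/2)\le2\eta\,\ex m$.

\medskip\noindent{\it Independent movement.}
For $U\subset I$ define
\[
V_j^U=y_j+\max\Big\{m_j',\ m_j-g,\ \max_{i\in U}S_i(j)\Big\}.
\]
The vector with coordinates $y_j+S_i(j)=y_i+r_i-d(i,j)$ lies in $\cD$, by the triangle inequality.
The vectors $(y_j+m_j)$ and $(y_j+m_j')$ are the coordinatewise largest and second largest of these
vectors and two copies of $y$. Hence $V^U\in\cD$. Outside the groups $V_j^U=y_j$. For $j\in G_i$,
\[
V_j^U=\begin{cases}
y_j+m_j&\mbox{if }i\in U,\\
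y_j+m_j-\min(g,\,m_j-m_j')&\mbox{if }i\notin U.
\end{cases}
\]
So each group responds only to its own index, and a cell that is not narrow moves by exactly $g$.

\medskip\noindent{\it Alignment.}
Let $\tau$ be uniform on $[0,g]$ and independent of the $r_i$. Let $\psi$ be the continuous function
with $\psi(0)=0$ that has slope one on the intervals $[\tau+kg,\tau+kg+\eta g]$, $k\in\mathbb Z$,
and slope zero elsewhere. Then
\begin{equation}\label{psi}
\psi(x+g)=\psi(x)+\eta g,\qquad|\psi(x)-\eta x|\le\eta g ,
\end{equation}
and the values of $\psi$ on its flat parts form a translate of $\eta g\mathbb Z$.

For $u\in[0,1]^I$ let $v(u)$ be the average of the vectors $(\psi(V_j^U))_j$ over the sets $U$,
where each $i$ is put into $U$ independently with probability $u_i$. Then $v(u)\in\cD$. It is
constant outside the groups, and $v_j(u)=v_j(0)+u_i\varphi_j'$ on $G_i$, with
$0\le\varphi_j'\le\eta g$. A cell is aligned, for the step $\eta g$, if it is not narrow and
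$V_j^\emptyset$ lies in a flat part of $\psi$. Given the $r_i$, the latter fails with probability
$\eta$. So the number $m^*$ of cells in the groups that are not aligned has
$\ex m^*\le3\eta\,\ex m$. It follows that
\[
\ex\big(m-m^*/(6\eta)\big)\ge\ex m/2\ge|X|/4 .
\]
We can therefore fix an outcome with $m\ge|X|/4$ and $m^*\le\eta_0m$.

If the condition holds for the sets $N_i^-$, we carry out the construction for $-z$ and the
transpose of $d$. We then change the sign of the result and replace $u$ by $1-u$. This replaces
$\psi(x)$ by $-\psi(-x)$, which has the same properties.

\medskip\noindent{\it Range.}
In both cases, at a vertex $u\in\{0,1\}^I$ we have $v_j=\psi(z_j/2+e_j)$, where $|e_j|\le\delta/2$
on the groups and $e_j=0$ elsewhere. On the groups $h_j\ge h-\delta\ge3h/4\ge3\delta$. Since
$\sum_jh_j=2M$, this gives $m\le3M/h$. It also gives, for all $j$,
\[
h_j/3-1/2\ \le\ z_j/2+e_j\ \le\ 2h_j/3-1/2 .
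\]
As $\psi(x)$ lies between 0 and $x$, we get $0\le v_j+1/2\le h_j$. On the groups $g\le h_j/6$, and
(\ref{psi}) gives $v_j+1/2\ge\eta h_j/6\ge\eta h/8$. These inequalities extend to all $u$ by
averaging.

Finally put $w(u)=1+(v(u)+1/2)/3\in\cD$. Then $1\le w_j\le(4+B)/3\le B$ and $\bar w\le5/3$, while
$w_j\ge\eta h/24$ on the groups. This is the required cube. Its step is
$\eta g/3=\eta^2\delta/(6\log(2b))$.

\subsection{Proof of Lemma \ref{greedy}}

Write $\eps=\eps(t)$. We assign the cells to groups in stages $r=\eps,2\eps,4\eps,\dots$. Stage $r$
has three steps.
\begin{enumerate}
\item Every unassigned cell with $h_j\le4r$ goes to the residual group.
\item If $j$ is still unassigned and some $i\in N_j^+(r)$ was assigned in an earlier stage, then $j$
joins the group of one such $i$.
\item As long as some cell $a$ lies in $N_j^+(r)$ for at least $th_a/(16r^2)$ unassigned cells $j$,
these cells form a new group with anchor $a$.
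\end{enumerate}
The process ends because of step 1. The cell $i$ in step 2 is not residual, since otherwise
$h_j\le h_i+r\le3r$. By induction and the triangle inequality, a cell $j$ that receives the anchor
$a$ in stage $r$ satisfies
\[
d(j,a)\le2r,\qquad|z_j-z_a|\le2r,\qquad h_j>4r .
\]
Hence $e_j\le6r$ and $z_j\le h_j\le2h_a$. A cell that becomes residual in stage $r$ has $e_j\le4r$.

A group $G$ founded in stage $r$ has $th_a\le16r^2|G|$. Therefore
\[
\Big(t\sum_{j\in G}z_j\Big)^{1/2}\le(2th_a|G|)^{1/2}\le6r|G|,
\]
and all its cells are assigned in stage $r$ or later. For the residual group the corresponding term
is at most $\sqrt{tM}=M/\sqrt n\le M\eps$. Let $U_r$ be the set of cells that are unassigned after
stage $r$, and let $U_{\eps/2}$ consist of all cells. We have shown that
\[
\Gamma(\pi,z)\le18S+M\eps,\qquad\mbox{where}\quad S=\sum_rr\,|U_{r/2}| .
\]

Let $j\in U_r$ and suppose that $\delta_j\le r$. Then $\delta_j<h_j$, so $|N_j^+(r)|\ge th_j/r^2$ by
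(\ref{large}). By step 2 we have $N_j^+(r)\subset U_{r/2}$. Give every pair $(j,a)$, with such a $j$
and with $a\in N_j^+(r)$, the weight $r^2/(th_a)$. Since $h_a\le5h_j/4$, each $j$ has total weight at
least $4/5$. Since step 3 has stopped, each $a$ has total weight at most $1/16$. It follows that
\[
|U_r|\le|\{j:\delta_j>r\}|+|U_{r/2}|/8 .
\]
Multiplying by $r$ and summing over the stages we find
\[
S=M\eps+2\sum_rr\,|U_r|\le M\eps+4\sum_j\delta_j+S/4 .
\]
Hence $S\le7M\eps$.

\subsection{Proof of Lemma \ref{poset}}

Let $t=\log M$ and $g=t\rho_*\le1$. Fix $z\in\cZ$ and $0<\delta\le1$. Put $b=t(1+B)/\delta^2$ and
$L=\lceil(1+B)/\delta\rceil$, so that $b\le tL^2$. Let $X$ be the set of cells with
$|N_j^+(\delta)|\le b$. We extract an $(L,b)$-grouping from $X$ by random isolation, a device
familiar from Valiant and Vazirani (1986).

Give cell $j$ the level $\lfloor z_j/\delta\rfloor+1\le L$. For $j\in X$ let $D_j$ be the set of
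cells $i\in X$ with $i\preceq j$ that have the same level as $j$. If $i\in D_j$ then
$j\in N_i^+(\delta)$. So $\sum_j|D_j|\le b|X|$, and at least half of the cells of $X$ have
$1\le|D_j|\le2b$. Hence there is a power of two $\theta$ such that $1/4<\theta|D_j|\le1/2$ for at
least $c|X|/\log(2b)$ cells.

Select the cells of $X$ independently with probability $\theta$. Let $G_i$ be the set of $j\in X$
for which $i$ is the only selected cell of $D_j$. Each of the cells just counted lies in some $G_i$
with probability $\theta|D_j|(1-\theta)^{|D_j|-1}\ge1/8$. All cells of $G_i$ have the level of $i$,
and $|G_i|\le b$. Suppose that $j\in G_i$ precedes $j'\in G_{i'}$. Then the level of $j$ is at most
that of $j'$. If the levels are equal, then $i\in D_{j'}$ and hence $i=i'$. So the $G_i$ form an
$(L,b)$-grouping, and
\[
|X|\le C\log(2b)\,a(L,tL^2)\le C\log(2b)\,LMg .
\]

Reversing the order does not change $a(L,b)$, so the same bound holds for the sets $N_j^-$. By
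(\ref{small}),
\[
\delta\,|\{j:\delta_j>\delta\}|\le CMg\log(2t/\delta).
\]
Sum this over the powers of two $\delta\in[g/2,1]$ and use $\delta_j\le1+B$. The result is
$\eps(t)\le Cg\log^2(4t/g)$. Division by $t$ proves the lemma.

\subsection{Proof of Remark \ref{examples}}

(a) Here $1\le\eps(\log M)\le2$ and $\omega=M$. Use Theorem \ref{thm:1} and (\ref{anti}).

\medskip\noindent
(b) A level contains at most $\omega=M/k$ groups, and each class can supply
$\min(k,L\lfloor b\rfloor)$ cells. So $a(L,b)\asymp M\min(1,Lb/k)$ for $b\ge1$. Now maximize over
$L$.

\medskip\noindent
(c) A level with two or more groups lies within one band. So
$a(L,b)\le\min\{M,L\max(M/k,b)\}$, which gives the upper bound on $\rho_*$. The lower bound follows
from $a(1,1)=M/k$ and (\ref{chain}).

\medskip\noindent
(d) Let $m=\lfloor q^{2/(k+2)}\rfloor$. Take boxes of side $m$ as groups, with the sum of the
indices of a box as its level. Theorem \ref{thm:3} then gives $R\ge cm/(q\log M)$. Conversely, put
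$v=(m,\dots,m)$. If both $j+v$ and $j-v$ are cells, then the boxes between $j$ and $j\pm v$ show that
\[
\delta_j\le z_{j+v}-z_{j-v}+C(t/m^k)^{1/2}.
\]
The sum over $j$ telescopes, and only $O(Mm/q)$ cells are within distance $2m$ of the boundary. So
$\eps(M/n)\le C(m/q+m^{-k/2})\le CM^{-1/(k+2)}$, and Theorem \ref{thm:2} applies.

\medskip\noindent
(e) Here $\log M\asymp k$ and $\omega\ge cM/\sqrt k$, so (\ref{anti}) gives the lower bound. All but
an exponentially small fraction of the cells have between $k/4$ and $3k/4$ ones. Such a cell $j$ has
at least $ck^2$ cells $i$ two layers above it. Let $D_j^+$ be the mean of $z_i-z_j$ over these cells.
At least half of them satisfy $z_i-z_j\le2D_j^+$. Define $D_j^-$ in the same way from below. For
$t=\log M$ we obtain
\[
\delta_j\le2D_j^++2D_j^-+C/\sqrt k .
\]
The mean of $D_j^+$ over layer $\ell$ is $\bar z_{\ell+2}-\bar z_\ell$, where the layer means
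$\bar z_\ell\in[0,B]$ are nondecreasing. Every layer has at most $CM/\sqrt k$ cells, so
$\sum_jD_j^\pm\le CM/\sqrt k$. Hence $\rho\le Ck^{-3/2}$, and Theorem \ref{thm:1} gives the upper
bound.

\vspace{1cm}

\noindent{\bf\Large References}

\begin{description}

\item Aliakbarpour, M., T. Gouleakis, J. Peebles, R. Rubinfeld and A. Yodpinyanee (2019)
{\it Towards testing monotonicity of distributions over general posets}, arXiv:1907.03182.

\item Biau, G. and L. Devroye (2003) {\it On the risk of estimates for block decreasing densities},
J. Multivariate Anal., 86, 143--165.

\item Birg\'e, L. (1987) {\it On the risk of histograms for estimating decreasing densities},
Ann. Statist., 15, 1013--1022.

\item Cai, T.T. and M.G. Low (2011) {\it Testing composite hypotheses, Hermite polynomials and
optimal estimation of a nonsmooth functional}, Ann. Statist., 39, 1012--1041.

\item Deng, H. and C.-H. Zhang (2020) {\it Isotonic regression in multi-dimensional spaces and
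graphs}, Ann. Statist., 48, 3672--3698.

\item DeVore, R.A. and G.G. Lorentz (1993) {\it Constructive Approximation}, Springer, Berlin.

\item Dilworth, R.P. (1950) {\it A decomposition theorem for partially ordered sets},
Ann. of Math., 51, 161--166.

\item Donoho, D.L. (1994) {\it Statistical estimation and optimal recovery},
Ann. Statist., 22, 238--270.

\item Eden, T., P. Indyk, S. Narayanan, R. Rubinfeld, S. Silwal and T. Wagner (2021)
{\it Learning-based support estimation in sublinear time}, Proc. ICLR.

\item van Es, B., C.A.J. Klaassen and R.M. Mnatsakanov (2003) {\it Estimating the structural
distribution function of cell probabilities}, Austrian J. Statist., 32; arXiv:math/0210425.

\item van Es, B. and S. Kolios (2002) {\it Estimating a structural distribution function by
grouping}, arXiv:math/0203080.

\item Greene, C. and D.J. Kleitman (1976) {\it The structure of Sperner $k$-families},
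J. Combin. Theory Ser. A, 20, 41--68.

\item Han, Y., J. Jiao and R. Mukherjee (2020) {\it On estimation of $L_r$-norms in Gaussian white
noise models}, Probab. Theory Related Fields, 177, 1243--1294.

\item Han, Y., J. Jiao and T. Weissman (2018) {\it Local moment matching: a unified methodology for
symmetric functional estimation and distribution estimation under Wasserstein distance},
arXiv:1802.08405.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000) {\it Consistent estimation of the structural
distribution function}, Scand. J. Statist., 27, 733--746.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2020) {\it Optimal rate estimation of the mixing
distribution in Poisson mixture models via Laplace inversion}, Trans. A. Razmadze Math. Inst., 174,
175--188.

\item Lepski, O., A. Nemirovski and V. Spokoiny (1999) {\it On estimation of the $L_r$ norm of a
regression function}, Probab. Theory Related Fields, 113, 221--253.

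\item Miao, Z., W. Kong, R.K. Vinayak, W. Sun and F. Han (2024) {\it Fisher--Pitman permutation
tests based on nonparametric Poisson mixtures with application to single cell genomics},
J. Amer. Statist. Assoc., 119.

\item Miller, G.L., R. Peng and S.C. Xu (2013) {\it Parallel graph decompositions using random
shifts}, Proc. 25th ACM SPAA, 196--203.

\item Neykov, M. (2023) {\it On the minimax rate of the Gaussian sequence model under bounded convex
constraints}, IEEE Trans. Inform. Theory, 69.

\item Radavi\v cius, M. (2020) {\it A consistent estimator of structural distribution},
Austrian J. Statist., 49, 99--105.

\item Schmidt-Hieber, J. and P. Zamolodtchikov (2024) {\it Local convergence rates of the
nonparametric least squares estimator with applications to transfer learning}, Bernoulli, 30.

\item Sion, M. (1958) {\it On general minimax theorems}, Pacific J. Math., 8, 171--176.

\item Valiant, G. and P. Valiant (2011) {\it Estimating the unseen: an $n/\log(n)$-sample estimator
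for entropy and support size, shown optimal via new CLTs}, Proc. 43rd ACM STOC, 685--694.

\item Valiant, L.G. and V.V. Vazirani (1986) {\it NP is as easy as detecting unique solutions},
Theoret. Comput. Sci., 47, 85--93.

\end{description}
\end{document}
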